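# Sharp Limits on the Gain of the Product Imprecise Dirichlet Model for the Entropy of Bayes Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter proposed restricting the Imprecise Dirichlet Model (IDM) on a product space to priors whose mean factorizes, and suggested that this may make inference in Bayes nets significantly more precise. We determine how large the gain can be for the expected entropy (log-loss) of a net, at any fixed prior strength. If every node has fewer than $k$ parents, the restriction shortens the robust interval by at most a factor $O(\log k)$, whatever the number of nodes, the alphabets and the data. If every cell of every node's count table holds at least $\log k$ observations, the largest possible factor is $\log_2k+O(\log\log k)$. The examples attaining this have polynomially many nodes, large alphabets and large samples. With $n$ observations the factor is $O(\log(n+2))$ for every net. For signed sums of entropies of $k$ variables it can be exponential in $k$.

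**Contents.** 1 Introduction · 2 The IDM for Bayes Nets · 3 Splitting the Expected Entropy · 4 Upper Bound for Small Families · 5 Upper Bound for Small Samples · 6 Nets with Logarithmic Gain · 7 Conservative Intervals and Signed Sums · 8 Conclusions · A Properties of the $g$ Function · B Symbols

## 1 Introduction

This paper compares two versions of Walley's Imprecise Dirichlet Model [Wal96] for several categorical variables. The *full* IDM contains all Dirichlet priors of a given strength $s$. Hutter's *product* IDM [Hut09, Sec. 7] keeps only those whose mean is a product distribution. Each model turns a Bayesian estimator into a robust interval, and the product interval lies inside the full one. We call the ratio of their lengths the *gain*.

Under a smoothness condition, Hutter showed that the endpoints of the two intervals differ by $O(n^{-2})$ at sample size $n$. He suggested that the difference could nevertheless matter in Bayes nets or for very small samples [Hut09, Sec. 9]. His estimate does not decide this. Its constant depends on the net, the smoothness condition is not uniform when cells are empty, and the intervals themselves can be as short as $n^{-2}$.

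We answer the question for the expected entropy of a net, the sum of the conditional entropies of its nodes given their parents. Fix $s$, and let each node have fewer than $k$ parents.

- The gain is $O(\log k)$ for all nets and all data (Theorem 4).
- The gain is also $O(\log(n+2))$, however large $k$ is (Theorem 6). So very small samples cannot produce a large gain.
- For all large $k$ there are nets and data, with large alphabets and large counts, whose gain is at least $\log_2k-O(\log\log k)$ (Theorem 8). Among data whose family counts are all at least $\log k$, this matches the upper bound including the leading constant (Corollary 9).

We also show that Hutter's conservative interval for this estimator is at most $O(k)$ times as long as the product interval, at every sample size.

The closest earlier result is the estimate of [Hut09] just described. Related bounds are used for robust inference of trees in [ZH05]. Another reduction of the IDM, to extreme priors, was proposed in [CGM07] and tested on classifiers in [CCY09]. We know of no earlier bound on the ratio of lengths. The correlation gap of [ADSY10] also compares product distributions with arbitrary ones, but for a linear objective with prescribed marginals. Here the marginals are free, and the whole effect comes from nonlinearity.

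We borrow two ideas from radio broadcast and unique coverage [ABLP91, DFHS08]: trying logarithmically many sampling rates, and using random sets of many sizes to defeat every single rate. The work here lies in reducing the entropy to such a problem for arbitrary counts, and in realizing the extremal structure by an acyclic net and one joint sample.

Section 2 defines the models and the gain. Section 3 splits the expected entropy into a linear and a nonlinear part. Sections 4 and 5 prove the upper bounds, and Section 6 gives the construction. Section 7 treats conservative intervals and signed sums, and Section 8 concludes. The appendices collect analytic facts and notation.

## 2 The IDM for Bayes Nets

This section fixes the estimator and the two sets of priors. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $s$, unless we say otherwise.

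**Nets and data.** A net is a directed acyclic graph on a set $V$ of $m\ge1$ nodes. Node $v$ takes values in a finite set $\Omega_v$ with at least two elements, and $\Omega=\prod_v\Omega_v$. Its parents form the set $Pa(v)$, and its *family* is $Fa(v)=Pa(v)\cup\{v\}$. We assume $|Fa(v)|\le k$ and omit $v$ when it is clear. A set of nodes is *independent* if none of them is a parent of another.

The data are $n\ge0$ observations in $\Omega$. For $x\in\Omega$ and $S\subseteq V$, let $n(x_S)$ count the observations which agree with $x$ on $S$. Marginals $t(x_S)$ of a distribution $t$ are defined likewise. In particular $n(x_\emptyset)=n$ and $t(x_\emptyset)=1$. Put
$$\nu:=\min_{v,x}n(x_{Fa(v)}),\qquad \rho:=\Big(1+\frac{s}{\nu+1}\Big)^3\le(1+s)^3 .$$

**The full and the product IDM.** The unknown chances $\pi$ on $\Omega$ receive a Dirichlet prior with parameters $s\,t(x)$, where $s>0$. In the full IDM, $t$ ranges over the simplex $\Delta$ of all distributions on $\Omega$. In the product IDM it ranges over
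$$\Delta_\otimes:=\Big\{t\in\Delta:\ t(x)=\prod_ut_u(x_u)\Big\}.$$
Both sets contain all vertices (point masses). As in [Hut09], estimators are extended continuously to the boundary.

**Problem setup and notation.** The entropy of the net is
$$\mathcal H_{net}(\pi):=\sum_v\big[\mathcal H(\pi_{Fa(v)})-\mathcal H(\pi_{Pa(v)})\big].$$
It is the smallest expected log-loss under $\pi$ of any Bayes net with the given graph. For a complete graph it is the joint entropy.

Let $g(c):=c\,\psi(c+1)$, where $\psi$ is the digamma function. A Dirichlet vector with parameters $c_i$ and total $N$ has expected entropy $[g(N)-\sum_ig(c_i)]/N$ [WW95]. Marginals of Dirichlet vectors are Dirichlet, so $\Phi(t):=(n+s)E_t[\mathcal H_{net}]$ equals
$$\Phi(t)=\sum_v\Big[\sum_{x_{Pa}}g\big(n(x_{Pa})+st(x_{Pa})\big)-\sum_{x_{Fa}}g\big(n(x_{Fa})+st(x_{Fa})\big)\Big].\tag{1}$$
Write $\Phi_0$ for the value of (1) at $t\equiv0$. The two robust intervals have scaled lengths
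$$W:=\max_\Delta\Phi-\min_\Delta\Phi,\qquad W_\otimes:=\max_{\Delta_\otimes}\Phi-\min_{\Delta_\otimes}\Phi ,$$
and the gain is $W/W_\otimes$. Lemma 3 will show that $W_\otimes>0$.

**Example 1 (Empty cells).** Take two binary nodes joined by an arc, with $n_{11}=n_{22}=0$ and $n_{12}=n_{21}=M$. By convexity of $g$,
$$\Phi(t)-g(n+s)+2g(M)\le-g(st_{11})-g(st_{22})-s(t_{12}+t_{21})g'(M),$$
with equality if $t_{12}=t_{21}=0$. As $M\to\infty$ we have $g'(M)\to\infty$, so maximizers in both models satisfy $t_{12}+t_{21}\to0$. The maximum of the left side over $\Delta$ tends to $-2g(s/2)$. Over $\Delta_\otimes$ it tends to $-g(s)$, because there $t_{11}t_{22}=t_{12}t_{21}$.

For $s=1$ the two upper expected entropies thus differ by $(2\log2-1+o(1))/n$. Hence the $O(n^{-2})$ estimate for the entropy is not uniform over data sets, and we cannot rely on it below. $\diamondsuit$

## 3 Splitting the Expected Entropy

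We now write $\Phi$ as a linear function, whose range is the same in both models, plus a nonnegative remainder. Up to the factor $\rho$, the remainder is a quadratic form in $t$.

**An exact remainder.** Put $Dg(c):=g(c+s)-g(c)$ and
$$w(c,\tau):=s^2\sum_{l\ge1}\frac{l}{(c+l)(c+l+s\tau)^2}.$$
Appendix A shows that, for $c\ge0$ and $0\le p\le1$,
$$g(c+sp)-g(c)=p\,Dg(c)-p\int_p^1w(c,\tau)\,d\tau .\tag{2}$$
For a node $v$ and $x\in\Omega$, abbreviate $c=n(x_{Fa})$ and $c'=n(x_{Pa})$, so that $\nu\le c\le c'$. Define
$$f_v(x):=Dg(c')-Dg(c),\qquad a_v(x):=w(c,0),\qquad b_v(x):=w(c,0)-w(c',0).$$
These depend only on $x_{Fa}$, and they satisfy $f_v\ge0$ and $a_v>b_v\ge0$. Further let
$$K_v(x,y):=\begin{cases}b_v(x)&\text{if }y_{Pa}\ne x_{Pa},\\ a_v(x)&\text{if }y_{Pa}=x_{Pa}\text{ and }y_v\ne x_v,\\ 0&\text{if }y_{Fa}=x_{Fa},\end{cases}$$
and put $f:=\sum_vf_v$ and $K:=\sum_vK_v$.

**Lemma 2 (Reduction to pairs).** *Both robust intervals have the same lower endpoint, and*
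$$\max f-\min f\le W_\otimes,\qquad W\le\max f-\min f+\max_{x,y}K(x,y).\tag{3}$$
*Every $t\in\Delta_\otimes$ satisfies*
$$\sum_{x,y}t(x)t(y)K(x,y)\le\rho\,W_\otimes.\tag{4}$$

**Proof.** Applying (2) to each term of (1) gives $\Phi(t)=\Phi_0+\sum_xt(x)f(x)+R(t)$, where
$$R(t)=\sum_v\sum_xt(x)\Big[\int_{t(x_{Fa})}^{t(x_{Pa})}w(c,\tau)\,d\tau+\int_{t(x_{Pa})}^1\big(w(c,\tau)-w(c',\tau)\big)\,d\tau\Big].$$
For $c\ge\nu$ and $0\le\tau\le1$, both $w(c,\tau)$ and
$$-\partial_cw(c,\tau)=s^2\sum_{l\ge1}\Big[\frac l{(c+l)^2(c+l+s\tau)^2}+\frac{2l}{(c+l)(c+l+s\tau)^3}\Big]$$
lie between $1/\rho$ and $1$ times their values at $\tau=0$. So the two integrands lie in $[a_v/\rho,a_v]$ and $[b_v/\rho,b_v]$. Since
$$a_v(x)\,[t(x_{Pa})-t(x_{Fa})]+b_v(x)\,[1-t(x_{Pa})]=\sum_yt(y)K_v(x,y),$$
we obtain
$$0\le R(t)\le\sum_{x,y}t(x)t(y)K(x,y)\le\rho R(t).$$
At the vertex $x$ we have $R=0$ and $\Phi=\Phi_0+f(x)$. Hence $\Phi_0+\min f$ is the minimum in both models, and (3) follows. For a product $t$ we get $R(t)\le\Phi(t)-\Phi_0-\min f\le W_\otimes$, which gives (4). ∎

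It remains to bound $K(x,y)$ for a single pair. For this we use product priors which perturb $x$ in the direction of $y$.

**Lemma 3 (Noisy vertices).** *Let $x,y\in\Omega$, and let $r_v$ be the number of nodes of $Fa(v)$ at which they differ. For all $0<\theta<1$,*
$$\sum_vK_v(x,y)\,\big(\theta^{r_v}-\theta^{2r_v}\big)\le\rho\,W_\otimes.\tag{5}$$
*For every independent set $I$ and every $x$,*
$$\sum_{v\in I}a_v(x)\le4\rho\,W_\otimes.\tag{6}$$

**Proof.** Let $t$ be the product distribution which takes each coordinate from $x$ with probability $\theta$, and otherwise from $y$. Draw $x'$ and $y'$ independently from $t$. The event $x'_{Fa}=x_{Fa}\ne y'_{Fa}$ has probability $\theta^{r_v}(1-\theta^{r_v})$.

On this event $K_v(x',y')\ge K_v(x,y)$. Indeed, if $y_{Pa}\ne x_{Pa}$, the right side is $b_v(x)$ and the left side is $a_v(x)$ or $b_v(x)$. If $y_{Pa}=x_{Pa}$, both sides are $a_v(x)$. So (4) implies (5).

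For (6), let $y$ differ from $x$ exactly on $I$ and take $\theta=\frac12$. Each $v\in I$ then has $r_v=1$ and $K_v(x,y)=a_v(x)$. ∎

## 4 Upper Bound for Small Families

In this section we bound the gain in terms of $k$.

**The nature of the bound.** The factor $\theta^r-\theta^{2r}$ in (5) is substantial only when $1-\theta$ is of order $1/r$. One noise level therefore controls the nodes of one scale. If we square $\theta$ repeatedly, these factors telescope, and about $\log_2k$ levels control all nodes.

**Theorem 4 (Gain and family size).** *For every net with families of size at most $k$, all data, every $s>0$ and every real $L>2$,*
$$\frac W{W_\otimes}\le1+\rho\,\frac L{L-2}\,\big\lceil\log_2(kL^2)\big\rceil .$$
*In particular, the gain is at most $1+\rho\,(\log_2k+O(\log\log k))$ as $k\to\infty$.*

**Proof.** Let $J=\lceil\log_2(kL^2)\rceil$ and $\theta_j=\exp(-2^j/(kL))$. For $1\le r\le k$,
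$$\sum_{j=0}^{J-1}\big(\theta_j^r-\theta_j^{2r}\big)=\theta_0^r-\theta_J^r\ge e^{-1/L}-e^{-L}\ge1-\frac2L .$$
Nodes with $r_v=0$ have $K_v(x,y)=0$. Summing (5) over $\theta_0,\dots,\theta_{J-1}$ therefore gives $(1-2/L)K(x,y)\le J\rho W_\otimes$ for all $x,y$. Now apply (3). For the last statement take $L=\log k$. ∎

**Example 5 (Trees).** If each node has at most one parent, then $r_v\le2$. For $\theta=(\sqrt5-1)/2$ we have $\theta-\theta^2=\theta^2-\theta^4=\sqrt5-2$. By (3) and (5) the gain is at most $1+(2+\sqrt5)\rho$, regardless of the size of the tree. $\diamondsuit$

## 5 Upper Bound for Small Samples

In this section we bound the gain in terms of $n$ alone.

**The nature of the bound.** Weak noise already changes some parent of a node with a very large family. If the sample is small, the new parent configuration has usually not been observed, and then $f_v$ drops to zero. Such nodes are therefore visible in the range of $f$, which the product IDM retains. The difficulty is that other terms of $f$ may rise at the same time.

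**Theorem 6 (Gain and sample size).** *For every $s>0$ there is a constant $C_s$ such that $W/W_\otimes\le C_s\log(n+2)$ for every net and every sample of size $n$.*

**Proof.** Put $\bar n=n+2$, $\varepsilon=\bar n^{-2}$ and $p_v=(1-\varepsilon)^{|Fa(v)|}$. By Appendix A,
$$a_v\asymp\frac1{c+1},\qquad b_v\lesssim f_v\lesssim\bar n\,b_v,\qquad f_v\lesssim\log\bar n.\tag{7}$$
Together with (6), this shows that
$$|I|\lesssim\bar n\,W_\otimes\quad\text{for every independent set }I.\tag{8}$$

Let $x\in\Omega$ be arbitrary, and let $y$ differ from $x$ at every node. Then $K_v(x,y)\ge b_v(x)$ and $r_v=|Fa(v)|$. Sum (5) over $\theta=(1-\varepsilon)^{2^j}$ for $0\le j<J:=\lceil\log_2(1+1/\varepsilon)\rceil$. The factors telescope to $p_v-p_v^{2^J}\ge p_v/2$. Hence
$$\sum_vp_vb_v(x)\lesssim W_\otimes\log\bar n\quad\text{for every }x.\tag{9}$$

Now fix $x$ and $y$ as above. Obtain a random $z$ by *flipping* each node from $x_u$ to $y_u$, independently with probability $\varepsilon$. Call $v$ a *source* if $v$ is flipped and none of its parents is. This has probability at least $\varepsilon p_v$, and the sources form an independent set. So (8) gives
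$$\sum_vp_v\lesssim\bar n\,W_\otimes/\varepsilon.\tag{10}$$
Let $Y:=\sum_vE\big[f_v(z)\,\mathbf 1\{z_{Fa}\ne x_{Fa}\}\big]$. Then $E[f(z)]=\sum_vp_vf_v(x)+Y$, and (3) yields
$$\sum_v(1-p_v)f_v(x)=f(x)-E[f(z)]+Y\le W_\otimes+Y.\tag{11}$$

We claim that $Y\lesssim W_\otimes\log\bar n$. A node contributes only if $z_{Pa}=\xi_{Pa}$ for some observation $\xi$, since otherwise $f_v(z)=0$.

First consider the contributions with $n(z_{Fa})\ge1$. Here $z_{Fa}=\xi_{Fa}$ for some observation $\xi$. Any given value of $z_{Fa}$ other than $x_{Fa}$ has probability at most $2\varepsilon p_v$. By (7), and by (9) applied at $\xi$, these contributions total at most
$$\sum_\xi\sum_v2\varepsilon p_vf_v(\xi)\lesssim\varepsilon\bar n^2\,W_\otimes\log\bar n=W_\otimes\log\bar n .$$

The other contributing nodes have $n(z_{Fa})=0$. As $f_v\lesssim\log\bar n$, it suffices to show that their expected number is $O(W_\otimes)$. There are three cases.

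1. *In $Fa(v)$ only $v$ is flipped.* These nodes are sources with $a_v(z)=w(0,0)$. By (6) at $z$, there are $O(W_\otimes)$ of them.

2. *At least two nodes of $Fa(v)$ are flipped.* At most $2n$ values of $z_{Fa}$ qualify, each with probability at most $4\varepsilon^2p_v$. By (10) the expected number is $O(\varepsilon\bar n^2W_\otimes)$.

3. *In $Fa(v)$ exactly one node is flipped, and it is a parent.* An observation $\xi$ with $\xi_{Pa}=z_{Pa}$ then differs from $x$ at exactly one parent of $v$. It also differs from $x$ at $v$, since $z_v=x_v$ and $n(z_{Fa})=0$. For fixed $\xi$, each node with these two properties has at most one parent with them. Such nodes therefore split into two independent sets, and by (8) there are $O(\bar nW_\otimes)$ of them. For each, $z_{Pa}=\xi_{Pa}$ has probability at most $\varepsilon$. Summing over $\xi$ gives $O(\varepsilon\bar n^2W_\otimes)$.

Since $\varepsilon\bar n^2=1$, the claim follows. Combining (9), (11) and $b_v\lesssim f_v$, we get $\sum_vb_v(x)\lesssim W_\otimes\log\bar n$ for every $x$.

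Finally let $x,y$ be any pair. The nodes with $y_{Pa}=x_{Pa}$ and $y_v\ne x_v$ are independent. So (6) gives $K(x,y)\le\sum_vb_v(x)+4\rho W_\otimes$, and (3) completes the proof. ∎

## 6 Nets with Logarithmic Gain

In this section we show that Theorem 4 is asymptotically sharp. We build the graph first and the data afterwards.

**The nature of the construction.** For large counts, $f(x)$ is approximately $-s$ times the log-probability of $x$ under the fitted net. By (3), a large gain needs $f$ to be almost constant, so we make all conditional frequencies almost uniform. Parent configurations can still have very different frequencies, because the data need not follow the net.

We single out a few symbols as *colors* and make the monochrome parent configurations rare. These then dominate the variation of $\Phi$, and one with prior mass $p$ contributes about $p(1-p)$. The full IDM can give all nodes one common random color, and so profit from every node. A product prior profits only from families of one scale in each layer.

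**The graph.** Let $k$ be large, and put
$$\kappa=\lceil\log k\rceil,\qquad T=\kappa^3,\qquad Z=\sum_{r=T^8}^{k-1}\frac1r,\qquad\varphi(\mu)=\frac1Z\sum_{r=T^8}^{k-1}\frac{\mu^r}r .$$
Then $Z=\log k-O(\log\log k)$. The nodes form layers $V_0,\dots,V_T$ of size $k^3$ each. The nodes of $V_0$ have no parents. Write $V'=V\setminus V_0$ and $V_{<h}=V_0\cup\dots\cup V_{h-1}$.

**Lemma 7 (Parent sets at all scales).** *For all large $k$ one can give each $v\in V_h$, $1\le h\le T$, between $T^8$ and $k-1$ parents in $V_{<h}$ such that the following hold.*

*(a) $Pa(u)\not\subseteq Fa(v)$ for all $u\in V'$ and $v\ne u$.*

*(b) For $1\le h\le T$ and every $\zeta\in[0,1]^{V_{<h}}$ with mean $\bar\zeta$,*
$$\Big|\,k^{-3}\sum_{v\in V_h}\prod_{u\in Pa(v)}\zeta_u-\varphi(\bar\zeta)\Big|\le\frac3T .$$

*(c) For every $U\subseteq V$, at most $4k^3$ nodes of $U\cap V'$ have no parent in $U$.*

**Proof.** Independently for each $v\in V_h$, draw $r\in\{T^8,\dots,k-1\}$ with probability $1/(rZ)$, and let $Pa(v)$ be a uniform $r$-subset of $V_{<h}$. A given pair violates (a) with probability at most $(k/k^3)^{T^8}$. There are at most $(T+1)^2k^6$ pairs, so (a) holds with probability tending to 1.

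For $U\subseteq V_{<h}$ of density $\omega=|U|/|V_{<h}|$, let $F_h(U)$ be the fraction of nodes of $V_h$ with no parent in $U$. Its expectation is within $1/k$ of $\varphi(1-\omega)$, because sampling with replacement repeats a node with probability at most $k^2/k^3$. By Hoeffding's inequality [Hoe63], $F_h(U)$ deviates from its expectation by more than $1/T$ with probability at most $2\exp(-2k^3/T^2)$.

A set of size $N$ has at most $(e/\omega)^{\omega N}\le\exp(2\sqrt\omega N)$ subsets of density at most $\omega$. So for each $h$ there are at most $\exp(3T^{-5/2}k^3)$ sets $U$ of density at most $2T^{-7}$. With probability tending to 1, all of them, for all $h$, satisfy
$$|F_h(U)-\varphi(1-\omega)|\le1/T+1/k .$$
Fix a graph with this property and with (a).

A set $U$ of larger density contains one of density between $T^{-7}$ and $2T^{-7}$. Since $F_h$ is decreasing and $\varphi(1-T^{-7})\le e^{-T}$, both $F_h(U)$ and $\varphi(1-\omega)$ then lie in $[0,2/T]$. Thus $|F_h(U)-\varphi(1-\omega)|\le2/T$ for every $U$.

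For (b), put each $u$ into $U$ independently with probability $1-\zeta_u$. The average in (b) equals $E[F_h(U)]$. Also $E|1-\omega-\bar\zeta|\le k^{-3/2}$, and $\varphi$ is $k$-Lipschitz on $[0,1]$. The total error is at most $2/T+k^{-1/2}\le3/T$.

For (c), we may assume $|U|\ge k^3$. Take the shortest initial sequence of layers which contains at least $k^3$ nodes of $U$. It contains fewer than $2k^3$ of them. For each later layer $V_h$, the density of $U$ in $V_{<h}$ is at least $1/T$. So at most $2k^3/T$ nodes of that layer have no parent in $U$. Summing over the layers gives (c). ∎

**A distribution with rare parent configurations.** Let every node take values in $\{1,\dots,q\}$, where $q=2\kappa m$. The symbols $1,\dots,\kappa$ are the colors, and the others are *blanks*. A *row* of $v$ is a configuration $x_{Pa(v)}$. For $v\in V'$, a row is *monochrome* if all its entries are the same color.

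Choose a rational $0<\delta\le q^{-k}$ and put $\eta_v=\delta q^{|Pa(v)|}\le1$. A *partial coloring* $\alpha$ assigns colors to some nodes, and $|\alpha|$ is their number. Define
$$\lambda(\alpha):=q^{-|\alpha|}\prod_v\eta_v,$$
where the product runs over those $v\in V'$ for which $\alpha$ is defined and constant on $Pa(v)$.

We want $\lambda(\alpha)$ to be the probability that a random configuration agrees with $\alpha$. We obtain such a law by inclusion–exclusion, a device familiar from [She85]. Put
$$P^*(\alpha):=\sum_{\beta\supseteq\alpha}(-1)^{|\beta|-|\alpha|}\lambda(\beta).$$
For $\beta\supseteq\alpha$ we have $\lambda(\beta)\le q^{|\alpha|-|\beta|}\lambda(\alpha)$. Hence
$$P^*(\alpha)\ge\lambda(\alpha)\big[2-(1+\kappa/q)^m\big]\ge(2-\sqrt e)\,\lambda(\alpha)\ge\lambda(\alpha)/3.\tag{12}$$
Möbius inversion gives $\sum_{\beta\supseteq\alpha}P^*(\beta)=\lambda(\alpha)$. Taking $\alpha=\emptyset$ shows that $P^*$ is a probability distribution.

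Draw a partial coloring from $P^*$ and fill the remaining nodes with independent uniform blanks. This defines a positive rational distribution $P$ on $\Omega$. If $x_S$ has colored part $\alpha$, inclusion–exclusion within $S$ gives
$$P(x_S)=(q-\kappa)^{|\alpha|-|S|}\sum_{\beta\supseteq\alpha,\ \operatorname{dom}\beta\subseteq S}(-1)^{|\beta|-|\alpha|}\lambda(\beta).\tag{13}$$
It follows that
$$P(x_{Fa})=\frac{P(x_{Pa})}q,\qquad P(x_{Pa})\ \begin{cases}=\delta&\text{for monochrome rows},\\ \ge q^{-k}/3&\text{for all other rows}.\end{cases}\tag{14}$$
Indeed, by Lemma 7(a), no factor $\eta_u$ with $u\ne v$ occurs in $\lambda(\beta)$ when $\operatorname{dom}\beta\subseteq Fa(v)$. So coloring $v$ divides $\lambda$ by $q$. In (13), a color at $v$ therefore contributes the factor $1/q$, and a blank contributes $(1-\kappa/q)/(q-\kappa)=1/q$. For a monochrome row, (13) has the single term $q^{-|Pa|}\eta_v=\delta$. For any other row, $\lambda(\alpha)=q^{-|\alpha|}$, and the estimate (12) applies equally to the sum in (13).

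**The data.** Take $MP(x)$ copies of each $x\in\Omega$, where $M$ is a large multiple of the common denominator of $P$. Then, for each $v\in V'$ and each color $j$, add $\lfloor sq/2\rfloor$ *extra* observations. These have color $j$ on $Pa(v)$ and blanks elsewhere, and their values at $v$ are spread as evenly as possible over the blanks. They do not depend on $\delta$ or $M$. Their purpose is to supply the linear term of $p-p^2$.

By Lemma 7(a), an extra observation lies in no monochrome row except the one for which it was added. So the extra counts $B_1,\dots,B_q$ of the values of $v$ in a monochrome row, and their mean $\bar B$, satisfy
$$B_i=0\ \text{ for }i\le\kappa,\qquad0\le B_i\le s+1,\qquad|\bar B-s/2|\le1/q.\tag{15}$$

**Theorem 8 (Logarithmic gain is attained).** *Fix $s>0$. For every sufficiently large $k$ there is a net with at most $k^4$ nodes, alphabets of size at most $k^5$ and families of size at most $k$, and there are data for it, such that*
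$$\frac W{W_\otimes}\ge\log_2k-O(\log\log k).$$
*All counts can be made larger than any prescribed number.*

**Proof.** We use the net and data just constructed. Consider any row of any node $v$. By (14) its cells have counts $A+B_i$, where $A=MP(x_{Pa})/q$ and the $B_i$ are the extra counts. Let $t_i$ be the prior masses of these cells, and let $p=\sum_it_i$.

Since $g'(c)=1+\log c+O(c^{-2})$, the row contributes
$$sp\log q+\frac{s^2}{2A}\Big[\frac2s\sum_i(\bar B-B_i)t_i-\sum_it_i^2+\frac{p^2}q\Big]+O_{k,s,\delta}(M^{-2})\tag{16}$$
to $\Phi(t)-\Phi_0$, uniformly in $t$. The first terms of all rows add up to the constant $ms\log q$.

For the monochrome row of $v$ with color $j$, write $p=p_{vj}$ and $e_{vj}=p_{vj}-t_j$. Here $A=M\delta/q$. By (15) and $(p-e_{vj})^2\le\sum_it_i^2\le p^2$, the bracket in (16) equals
$$p_{vj}-p_{vj}^2+O(e_{vj}+p_{vj}/q).$$
The sum $\sum_ve_{vj}$ is the expected number, for $x$ drawn from $t$, of nodes of $V'$ which lie in $U=\{u:x_u\ne j\}$ and have no parent there. By Lemma 7(c) it is at most $4k^3=4|V'|/T$. Also $\sum_jp_{vj}\le1$ and $1/q\le1/T$.

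In all other rows $A\ge Mq^{-k-1}/3$, and the bracket is bounded independently of $\delta$ and $M$. Choosing first $\delta$ small and then $M$ large therefore gives, uniformly in $t\in\Delta$,
$$\frac{2M\delta}{s^2q|V'|}\big(\Phi(t)-\Phi_0-ms\log q\big)=Q(t)+O(\kappa/T),\tag{17}$$
where
$$Q(t):=\frac1{|V'|}\sum_{v\in V'}\sum_{j=1}^\kappa\big(p_{vj}-p_{vj}^2\big)\ge0.$$

In the full IDM, $Q=0$ at every vertex. The uniform mixture of the $\kappa$ configurations $(j,\dots,j)$ has all $p_{vj}=1/\kappa$, and hence $Q=1-1/\kappa$.

In the product IDM, $p_{vj}=\prod_{u\in Pa(v)}t_u(j)$. Fix a layer $h$, and let $\mu_j$ be the mean of $t_u(j)$ over $u\in V_{<h}$. The mean of $t_u(j)^2$ is at least $\mu_j^2$. Applying Lemma 7(b) to both vectors gives
$$k^{-3}\sum_{v\in V_h}\big(p_{vj}-p_{vj}^2\big)\le\varphi(\mu_j)-\varphi(\mu_j^2)+\frac6T .$$
For $0\le\mu<1$,
$$\varphi(\mu)-\varphi(\mu^2)\le\frac1Z\sum_{r\ge1}\frac{\mu^r-\mu^{2r}}r=\frac{\log(1+\mu)}Z\le\frac{\log2}Z,$$
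and for $\mu=1$ the left side is zero. Since $\sum_j\mu_j\le1$, all colors but at most one have $\mu_j\le\frac12$, and for these $\varphi(\mu_j)\le2^{-T^8}$. So $Q\le(\log2)/Z+O(\kappa/T)$ on $\Delta_\otimes$.

With $\kappa/T=\kappa^{-2}$, equation (17) now yields
$$\frac W{W_\otimes}\ge\frac{1-O(1/\kappa)}{(\log2)/Z+O(\kappa^{-2})}=\frac Z{\log2}-O(1)=\log_2k-O(\log\log k).$$
Finally, $P$ is positive, so all counts tend to infinity with $M$. ∎

If $\nu\ge\log k$, then $\rho=1+O(1/\log k)$. Theorems 4 and 8 thus combine as follows.

**Corollary 9 (The largest possible gain).** *Fix $s>0$ and let $k\to\infty$. The supremum of the gain over all nets with families of size at most $k$, all finite alphabets and all data is $\Theta(\log k)$. Over data with $\nu\ge\log k$ it is $\log_2k+O(\log\log k)$.*

## 7 Conservative Intervals and Signed Sums

So far both intervals were exact. We now compare them with Hutter's conservative interval, and then show that the logarithmic bound does not extend to arbitrary combinations of entropies.

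**Conservative intervals.** Apply the first-order bounds and the sum rule of [Hut09, Secs. 4–5] to the terms of (1). This gives the interval $[\Phi_0+\min f^{lb},\ \Phi_0+\max f^{ub}]$ for $\Phi$, where
$$f^{ub}(x)=s\sum_v\big[g'(c'+s)-g'(c)\big],\qquad f^{lb}(x)=s\sum_v\big[g'(c')-g'(c+s)\big].$$
Let $W_c\ge W$ be its length.

**Theorem 10 (Length of the conservative interval).** *For every net with families of size at most $k$ and all data, $W_c\le(1+16\rho k)\,W_\otimes$. For $n=0$ and every $k$ there is such a net with $W_c\gtrsim k\,W$.*

**Proof.** The function $g''$ is positive and decreasing, and $a_v=s^2g''(c)/2$. By Taylor's formula, both $f^{ub}-f$ and $f-f^{lb}$ are at most
$$\frac{s^2}2\sum_v\big[g''(c)+g''(c')\big]\le2\sum_va_v .$$
Greedy coloring in topological order splits $V$ into $k$ independent sets. So (6) gives $\sum_va_v\le4\rho kW_\otimes$, and the first claim follows from (3).

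For the second claim let $n=0$, and let $m$ be a multiple of $k$. Arrange the nodes in a line, and give each the up to $k-1$ nodes immediately before it as parents. Then $f$ and all $b_v$ vanish, and independent sets have at most $m/k$ nodes. So (3) gives $W\le w(0,0)\,m/k$, whereas $W_c=2ms\,[g'(s)-g'(0)]$. ∎

**Example 11 (Exponential gain for signed sums).** Take $k$ binary variables with count $M$ in each of the $2^k$ cells, and let
$$\mathcal F(\pi)=\sum_{S\subseteq V}2^{|S|}(-3)^{k-|S|}\,\mathcal H(\pi_S).$$
Draw $x$ and $y$ independently from $t$. Expanding $g$ as in (16), we find that $(n+s)E_t[\mathcal H(\pi_S)]$ is a constant minus $\frac{s^2}{2n}2^{|S|}\Pr[x_S=y_S]$, up to $O_{k,s}(M^{-2})$. Hence
$$(n+s)E_t[\mathcal F]=\text{const}-\frac{s^2}{2n}\,E\prod_u\big(4\cdot\mathbf 1\{x_u=y_u\}-3\big)+O_{k,s}(M^{-2}).$$
For a product $t$ the expectation factorizes, and each factor ranges over $[-1,1]$. In the full IDM it equals $1$ at a vertex, and $(1+(-3)^k)/2$ at the uniform mixture of two complementary configurations. As $M\to\infty$, the gain for $\mathcal F$ therefore tends to a limit of at least $(3^k-1)/4$. $\diamondsuit$

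## 8 Conclusions

For the expected entropy of a Bayes net, the product IDM can be more precise than the full IDM by an unbounded factor. This supports Hutter's suggestion that the choice of model can matter. At fixed $s$, however, a large factor requires both large families and a large sample. The worst-case factor is of order $\log k$, and for family counts of at least $\log k$ it is asymptotically $\log_2k$. For bounded family size, the product interval, the full interval and the conservative interval have lengths within a constant factor of each other, for all data.

Three questions remain open. Our construction is asymptotic and uses large alphabets, and we do not know the largest gain for binary variables. We have no lower bound matching the $\log n$ of Theorem 6. When empty cells are allowed, we have located the leading constant of $\log_2k$ only between $1$ and $(1+s)^3$.

## A Properties of the $g$ Function

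The series $\psi(c+1)=-\gamma+\sum_{l\ge1}\big(\frac1l-\frac1{c+l}\big)$, with Euler's constant $\gamma$, gives
$$g(c)=-\gamma c+\sum_{l\ge1}\Big(\frac cl-1+\frac l{c+l}\Big).$$
Hence, for $p>0$,
$$\frac{g(c+sp)-g(c)}p=-\gamma s+\sum_{l\ge1}\Big(\frac sl-\frac{sl}{(c+l)(c+l+sp)}\Big).$$
This expression has derivative $w(c,p)$ in $p$ and equals $Dg(c)$ at $p=1$, which proves (2).

Differentiating the series for $g$ gives
$$g''(c)=2\sum_{l\ge1}\frac l{(c+l)^3}\asymp\frac1{c+1},\qquad-g'''(c)=6\sum_{l\ge1}\frac l{(c+l)^4}\asymp\frac1{(c+1)^2}.$$
For the upper estimates use $l\le c+l$. For the lower ones keep the terms with $l\ge c+1$, for which $l\ge(c+l)/2$. It follows that
$$a_v\asymp\frac1{c+1},\qquad b_v\asymp\int_c^{c'}\frac{d\tau}{(\tau+1)^2},\qquad f_v=\int_c^{c'}\big[g'(\tau+s)-g'(\tau)\big]d\tau\asymp\int_c^{c'}\frac{d\tau}{\tau+1}.$$
Since $c'\le n$, this proves (7).

The standard expansions $\psi(c+1)=\log c+\frac1{2c}+O(c^{-2})$ and $\psi'(c+1)=\frac1c-\frac1{2c^2}+O(c^{-3})$ give $g'(c)=1+\log c+O(c^{-2})$ as $c\to\infty$.

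## B Symbols

| Symbol | Explanation |
|---|---|
| $m$, $k$ | number of nodes, bound on the family size |
| $Pa$, $Fa$ | parents and family of a node |
| $n$, $\nu$ | sample size, smallest family count |
| $s$, $t$ | strength and mean of the prior |
| $\rho$ | $(1+s/(\nu+1))^3$ |
| $\Delta$, $\Delta_\otimes$ | prior means of the full and the product IDM |
| $\Phi$ | $n+s$ times the expected entropy of the net |
| $W$, $W_\otimes$, $W_c$ | scaled lengths of the full, product and conservative intervals |
| $c$, $c'$ | the counts $n(x_{Fa})$ and $n(x_{Pa})$ |
| $f$, $K$ | linear part of $\Phi$, and kernel bounding its remainder |
| $a_v$, $b_v$ | weights in the kernel |
| $\kappa$, $q$, $T$ | numbers of colors, symbols and non-root layers |
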